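# Channel capacity of polar coding with a successive cancellation decoder unaware of rare outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single impulse can mislead, without bound, a receiver that computes log-likelihood ratios for a nominal channel. We ask how much rate this costs under polar successive cancellation decoding. The decoder is matched to a binary-input memoryless channel $W$ of positive capacity, and each output is drawn with probability $\epsilon$ from a second channel. The decoder's log-likelihood ratio is assumed to have some finite exponential moment under both channels. We determine Alsan's polar mismatched capacity up to $O(\epsilon\log(1/\epsilon))$, uniformly over the second channel. The loss is at most $(\frac12+o(1))\,\epsilon\log_2^2(1/\epsilon)$ however large the outliers are, and wrong-signed outliers of size at least $1/\epsilon$ attain this value. When $W$ is Gaussian, the same formula gives the operational capacity of the exact decoder with random frozen bits. In contrast, the capacity of maximum likelihood decoding with the same metric tends to zero as input-independent, zero-mean impulses grow. This disproves a conjecture of Alsan and Telatar.

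## I. Introduction

Receivers are built for a nominal noise model, and real noise occasionally departs from it by a large amount. Consider antipodal signalling over Gaussian noise which is hit, with a small probability $\epsilon$, by an impulse of amplitude about $A$. A receiver that computes the Gaussian log-likelihood ratio (LLR) takes each impulse for highly reliable evidence. If it decodes by maximum likelihood (ML) with these LLRs, then for large $A$ the impulses determine its decision. The achievable rate then tends to zero, whatever the code.

Alsan [1] studied polar codes [2] under successive cancellation (SC) decoding with the metric of a channel $V$ when the true channel is $W$. She defined the polar mismatched capacity $C_{\rm P}(W,V)$ and bounded it below by the mismatched mutual information $I(W,V)$. In our example this bound tends to $-\infty$ with $A$. This leads to the question of the present paper: *how much rate can an outlier take from a polar decoder that does not expect it?*

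The answer is about $\frac12\log_2^2(1/\epsilon)$ bits, however large the outlier is, for every nominal channel in the class we consider. The cost is finite because a minus step clips an outlier to the size of the message it is paired with. To see where the value comes from, note that an outlier survives the first $k$ plus steps and then affects a fraction $2^k\epsilon$ of the messages. The next minus step turns it into an ordinary error, which takes about $\log_2(1/(2^k\epsilon))$ frozen bits to locate. The decoder does not remember the location, so it pays again for each $k$.

*Paper Outline.* The rest of this section fixes notation and reviews earlier work. Section II collects the preliminaries. Section III states Theorems 1–4 and gives examples, and Section IV proves the theorems. Section V contains final remarks. Auxiliary results are proved in the Appendix.

### A. Preliminary Notations

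Channels are memoryless with binary inputs and arbitrary output alphabets. We write $I(W)$ for the symmetric capacity, $Z(W)$ for the Bhattacharyya parameter, and $C(W,V)$ for the capacity under mismatched ML decoding. The function $\log$ has base 2, $h_2$ is the binary entropy, $x_\pm=\max\{\pm x,0\}$, and

$$\ell(x):=\log(1+e^{-x}).$$

A *path* is an infinite sequence of independent uniform signs, and $P_n$ counts the plus signs among the first $n$. We use $\mathbb P,\mathbb E$ for the path and $\Pr,\mathsf E$ for the channel randomness. The word $+^k$ consists of $k$ plus signs, and similarly for $-^k$.

The positive constants $C,c$ may change from line to line. In Theorems 2–4 and their proofs, they and the constants in $O(\cdot)$ may depend on the nominal channel, but on nothing else. In the propositions and lemmas, $C$ and $c$ are absolute.

### B. Decoding with a given rule in the presence of outliers

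The capacity for a given additive metric is studied in [5] and surveyed in [6]. Lapidoth [7] showed that, with Gaussian codebooks, nearest neighbor decoding performs as if the noise were Gaussian with the same variance. Rare large impulses are therefore costly. The usual remedy is to change the metric [9]. Polar codes on impulsive channels have been studied with blanking and clipping [10] and by density evolution [11]. Here the decoder is left unchanged, and the impulses follow Huber's contamination model [8].

The closest work is [1], together with the paper of Alsan and Telatar [4]. The multi-letter bounds in [1] concern a fixed pair of channels and give no estimate uniform in the size of the outliers. In [4], a metric with reversed sign gives $C_{\rm P}>C=0$, and it is conjectured that $C_{\rm P}(W,V)\le C(W,V)$ whenever $C(W,V)>0$. Quantized and min-sum SC decoders are analyzed in [12] and [13]. We know of no earlier determination of the effect of outliers on $C_{\rm P}$.

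## II. Preliminaries on Mismatched Polar Decoding

### A. The law of a mismatched pair

Let $\Lambda(y)=\ln(V(y|0)/V(y|1))$ be the decoder's LLR. Send a uniform bit $U$ through $W$, obtaining $Y$. The *law of the pair* $(W,V)$ is the law $\pi$ of

$$X=(-1)^U\Lambda(Y).$$

We call $\pi$ *admissible* if $\mathsf E e^{\theta|X|}<\infty$ for some $\theta>0$. This covers all pairs with finite output alphabets and $V>0$, and Gaussian mixture noise with a Gaussian metric.

For independent copies $X_1,X_2$ of $X$, the laws $\pi^+$ and $\pi^-$ of $(W^+,V^+)$ and $(W^-,V^-)$ are those of $X_1+X_2$ and $X_1\boxplus X_2$, where

$$\tanh\frac{x\boxplus y}{2}=\tanh\frac x2\tanh\frac y2,\qquad\text{equivalently}\qquad e^{-(x\boxplus y)}=\frac{e^{-x}+e^{-y}}{1+e^{-x-y}}.$$

Thus a word $s$ of length $n$ combines $2^n$ *inputs* in pairs, $n$ times. We call the computed values *messages* and write $\pi^s$ for the law of the last one. Along a path, $X_n\sim\pi_n$ denotes the message at depth $n$. Both transforms preserve admissibility.

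The operation $\boxplus$ is associative and commutative, and it is odd and 1-Lipschitz in each argument. The formulas above give

$$|x\boxplus y|=|x|\boxplus|y|\le\min\{|x|,|y|\},\qquad e^{-(x\boxplus y)}\le e^{-x}+e^{-y},\tag{1}$$

$$x_1\boxplus\cdots\boxplus x_M\ge\min_j x_j-\ln M,\qquad |y\boxplus x-x|\le e^{|x|-y}\quad(y\ge0),\tag{2}$$

$$\ell(x\boxplus y)+\ell(x+y)=\ell(x)+\ell(y).\tag{3}$$

Put $h(\pi):=\mathsf E\ell(X)=1-I(W,V)$. By (3), $h(\pi_n)$ is a nonnegative martingale, as observed in [1].

### B. The polar mismatched capacity

The process $D_n=\mathsf E|\tanh(X_n/2)|^{1/2}$ converges almost surely to a limit $D_\infty\in\{0,1\}$ [1, Props. 7, 8]. The proof rests on a pointwise inequality and applies to every law. As in [1], let

$$C_{\rm P}(W,V):=\mathbb P[D_\infty=1].$$

We also consider the operational capacity $C_{\rm op}(W,V)$. It is the supremum of the rates for which some information sets give vanishing block error probability under mismatched SC decoding, with uniformly random frozen bits.

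Let $P_{\rm e}(\pi)=\Pr[X<0]+\frac12\Pr[X=0]$, and define

$$F(\pi):=1-C_{\rm P}(W,V),\qquad F^*(\pi):=\mathbb P[P_{\rm e}(\pi_n)\to1/2].$$

If almost every path has exactly one prefix in a set of words $\mathcal S$, then

$$F(\pi)=\sum_{s\in\mathcal S}2^{-|s|}F(\pi^s),\tag{4}$$

and the same holds for $F^*$.

**Proposition 1.** *Let $(W,V)$ have an admissible law $\pi$. Then*

$$\mathsf E\ell(|X|)\le F(\pi)\le h(\pi),\qquad 1-I(W)\le F^*(\pi)\le F(\pi),\qquad C_{\rm op}\le1-F^*(\pi).$$

*Almost surely on $\{D_\infty=1\}$, the sequence $h(\pi_n)$ is bounded and $X_n\to+\infty$ in probability.*

*Proof.* By (1) and (3), $\mathsf E\ell(|X_n|)$ is a bounded submartingale. It is at most $h(\pi_n)$ and tends to $1-D_\infty$. This gives the first pair of inequalities.

The martingale $h(\pi_n)$ is almost surely bounded, and $\Pr[X_n\le-t]\le h(\pi_n)/t$. On $\{D_\infty=1\}$ we have $|X_n|\to\infty$ in probability, and hence $X_n\to+\infty$. In particular $F^*\le F$.

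With probability $1-I(W)$ we have $I(W_n)\to0$ [2]. The error probability of every decision rule then tends to $1/2$, so $F^*\ge1-I(W)$. Finally, the block error event is the union of the genie-aided error events of the information bits. Its probability is thus at least $P_{\rm e}(\pi^s)$ for each information index $s$, which gives the bound on $C_{\rm op}$. ∎

**Proposition 2.** *For every admissible law and every $\beta<1/2$, each rate below $C_{\rm P}$ is achievable with block error probability $o(2^{-N^\beta})$ at blocklength $N$.*

For finite alphabets this is stated in [1, Thm. 5]. The argument there needs $\mathsf Ee^{-X_n/2}\to0$ on $\{D_\infty=1\}$, which we could not justify in the presence of large outliers. We give an independent proof in the Appendix.

The two capacities must be distinguished in converse statements. If $W$ is noiseless and $X$ is a positive constant, then $C_{\rm op}=1$, while $C_{\rm P}<1$ by Proposition 1.

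### C. Two standard tools

The following are quantitative forms of the rate of polarization [3], [14]. Short derivations are in the Appendix.

**Lemma 1.** *Let $z_n\ge0$ be adapted to the path, with $z_{n+1}\le2z_n$ at a minus and $z_{n+1}\le z_n^2$ at a plus. With probability at least $1-6\sqrt{z_0}$, we have $z_n\le2^{-2^{P_n}}$ for all $n$. Almost surely on $\{\inf_n z_n=0\}$, we have $z_n\le2^{-2^{\beta n}}$ eventually, for each $\beta<1/2$.*

**Lemma 2.** *For every channel $W$ and every $n$,*
$$\mathbb P[Z(W_n)>2^{-100n}]\le1-I(W)+C2^{-cn}.$$

## III. Overview of the Main Results

### A. A single-letter bound that ignores the size of outliers

**Theorem 1.** *For every pair with an admissible law and every $A\ge1$,*

$$C_{\rm P}(W,V)\ge1-\mathsf E\big[\ell(X);|X|\le A\big]-22\sqrt{A\Pr[|X|>A]}.$$

Letting $A\to\infty$ recovers the bound $C_{\rm P}\ge I(W,V)$ of [1]. For finite $A$, larger LLRs enter only through their probability.

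*Proof Outline.* The probability of an oversized message is squared at each minus step. A truncated version of $h(\pi_n)$ is therefore almost a martingale, and a square-root correction makes it a supermartingale.

### B. The capacity under contamination

Fix a *nominal channel* $W$ with $I(W)>0$. Assume that $\Lambda$ is the true LLR of $W$ on the outputs that $W$ produces, and that the law $\mu$ of $(W,V)$ is admissible. On other outputs $\Lambda$ is arbitrary. Let $G$ be any channel such that the law $\nu$ of $(G,V)$ is admissible. The true channel is

$$W_\epsilon=(1-\epsilon)W+\epsilon G,$$

and the pair $(W_\epsilon,V)$ has law $\mu_\epsilon=(1-\epsilon)\mu+\epsilon\nu$. An input drawn from $\nu$ is called an *outlier*. For $0<\epsilon\le1/4$, put

$$L:=\log\frac1\epsilon,\qquad \langle x\rangle:=\min\Big\{\max\{-x,L\},\frac1\epsilon\Big\},\qquad \psi_\epsilon(x):=\frac12\Big(\log^2\frac1{\epsilon L}-\log^2\frac1{\epsilon\langle x\rangle}\Big).$$

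**Theorem 2.** *Under these assumptions,*

$$C_{\rm P}(W_\epsilon,V)=I(W)-\epsilon\int\psi_\epsilon\,d\nu+O(\epsilon L),\tag{5}$$

*where the implied constant depends only on $W$. In particular, the loss is at most*

$$\frac\epsilon2\log^2\frac1{\epsilon L}+O(\epsilon L)=\Big(\frac12+o(1)\Big)\epsilon\log^2\frac1\epsilon,$$

*with equality when $\nu$ is supported on $(-\infty,-1/\epsilon]$.*

Thus $\psi_\epsilon(x)$ is the cost in bits of one outlier with signed LLR $x$, up to $O(L)$. It does not depend on $W$. For fixed $0<\alpha\le1$, an outlier $x=-\epsilon^{-\alpha}$ costs $(\alpha-\alpha^2/2+o(1))L^2$ bits. Beyond $\alpha=1$ the cost stops growing.

*Proof Outline.* We split the paths according to their prefix $+^k-^m+$. For small $k$ we use Theorem 1. For large $k$, the minus steps clip a very negative outlier to the negative of a typical message, and the final plus step nearly cancels it. We show that the result costs as much as an erasure, namely one bit. The function $\psi_\epsilon$ counts the pairs $(k,m)$ for which this happens.

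### C. Coding theorems

By Proposition 2, the rate (5) is achievable. For a Gaussian nominal channel we also prove the operational converse.

**Theorem 3.** *In the setting of Theorem 2, let $W$ be the binary-input additive white Gaussian noise channel. Then (5) also holds with $C_{\rm op}$ in place of $C_{\rm P}$.*

As in [1], the information sets behind these results depend on the true channel. The next theorem removes that dependence and allows infinite outliers, at the price of a larger loss.

**Theorem 4.** *Let $W$ be a nominal channel as above. There are $C,c>0$ such that, for each $\epsilon$ and each rate $0<R<I(W)-C\epsilon^c$, some sequence of polar codes of rate $R$ has the following property. Select each position independently with probability $\epsilon$. Let an adversary who knows the code, the message and all outputs of $W$ replace the selected LLRs by arbitrary values in $[-\infty,\infty]$. Then the SC block error probability tends to zero, uniformly over the adversary and over the values assigned to $\infty-\infty$.*

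### D. Comparison with mismatched ML decoding

**Proposition 3.** *Suppose that $\Lambda(Y)=(-1)^U\xi+\omega$, where $(\xi,\omega)$ is independent of the input, has finite variances, and satisfies $\mathsf E\omega=0$ and $\mathsf E|\omega|>4\mathsf E|\xi|$. Then*
$$C(W,V)\le h_2\big(2\mathsf E|\xi|/\mathsf E|\omega|\big).$$

This elementary bound is proved in the Appendix.

**Example 1.** Let the inputs be $\pm1$. Let the noise be centered Gaussian, with variance $\sigma^2$ with probability $1-\epsilon$ and variance $\sigma^2+A^2$ otherwise. Take $\Lambda(y)=2y/\sigma^2$. If $A\ge1/\epsilon$, then $\nu$ is Gaussian with a fixed mean and density $O(\epsilon)$. Theorem 3 gives

$$C_{\rm op}=I(W)-\frac\epsilon4\log^2\frac1{\epsilon L}+O(\epsilon L),$$

uniformly in $A\ge1/\epsilon$. By Proposition 3, $C(W_\epsilon,V)\to0$ as $A\to\infty$ for every fixed $\epsilon$.

**Example 2.** Let $W$ be a binary symmetric channel with crossover probability in $(0,1/2)$. Add two output letters with $\Lambda=\pm A$, and let $G$ produce each with probability $1/2$. Since $\mathsf EX>0$, the generalized mutual information bound [6] gives
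$$C(W_\epsilon,V)\ge\sup_{\theta>0}\big(1-\mathsf E\ell(\theta X)\big)>0.$$
Given $\eta>0$, choose the crossover probability small, then $\epsilon$ small, then $A$ large. Theorem 2 and Proposition 3 yield

$$0<C(W_\epsilon,V)<\eta,\qquad C_{\rm P}(W_\epsilon,V)>1-\eta.$$

Hence the conjecture of [4] fails by almost one bit, already for symmetric pairs with four outputs.

## IV. Proofs of the Theorems

### A. Proof of Theorem 1

Put $A_n=2^{P_n}A$, $\delta_n=\Pr[|X_n|>A_n]$ and $\tilde h_n=\mathsf E[\ell(X_n);|X_n|\le A_n]$. Then $\delta_{n+1}\le2\delta_n$ at a plus, and $\delta_{n+1}\le\delta_n^2$ at a minus by (1). Hence $\delta_nA_n\le u_n$, where $u_0=\delta_0A$, and $u_{n+1}$ equals $4u_n$ at a plus and $u_n^2$ at a minus.

When both combined messages have modulus at most $A_n$, we apply (3). The complementary event has probability at most $2\delta_n$. On it, the two truncated losses sum to at most $\ell(-A_n)+\ell(-2A_n)\le9A_n$. Writing $\mathbb E_n$ for the expectation given the first $n$ signs, we get

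$$\mathbb E_n\tilde h_{n+1}\le\tilde h_n+9u_n.$$

The function $\phi(u)=\sqrt u-4u$ satisfies $\frac12(\phi(4u)+\phi(u^2))\le\phi(u)-3.5u$. Therefore $\Psi_n=\tilde h_n+22\phi(u_n)$ satisfies

$$\mathbb E_n\Psi_{n+1}\le\Psi_n-u_n.\tag{6}$$

The theorem is trivial if $u_0\ge1/256$. Otherwise let $\tau$ be the first time that $u_n\ge1/256$. Up to time $\tau$ we have $u_n<1/64$, so $\Psi_n\ge\tilde h_n\ge0$. Also $\Psi_\tau\ge22\phi(1/256)>1$. By (4) and $F\le\min\{1,h\}$,

$$F(\pi)\le\mathbb E\Psi_{n\wedge\tau}+\mathbb E\big[\min\{1,h(\pi_n)-\tilde h_n\};\tau>n\big].$$

The first term is at most $\Psi_0\le\tilde h_0+22\sqrt{u_0}$.

By (6), $u_n\to0$ almost surely on $\{\tau=\infty\}$. Apply Lemma 1 to $\sqrt{u_n}$, with the two signs exchanged. It gives $2^n\sqrt{u_n}\to0$ on that event. By Cauchy–Schwarz,

$$h(\pi_n)-\tilde h_n\le\sqrt{u_n}\,\big(1+2^{n+1}(\mathsf EX^2)^{1/2}\big).$$

The second term therefore tends to zero by dominated convergence. ∎

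### B. Proof of Theorem 2

We need three propositions. The first concerns messages that are usually confined to a positive interval. Its proof adapts the argument, familiar from concatenated fault-tolerant constructions [15], that a failure at one level requires two failures at the level below.

**Proposition 4.** *Let $\kappa\ge1$, $0<\delta<1$ and $T\ge2\log(1/\delta)$. There is a set $\mathcal G$ of paths, depending only on $(\kappa,\delta)$, with $\mathbb P[\mathcal G^c]\le C\kappa^6\delta^{3/4}$ and the following property.*

*Suppose that the inputs are marked independently, each with probability at most $\delta$, and that unmarked inputs lie in $[T,\kappa T]$. For each path in $\mathcal G$ and all large $n$, the message at depth $n$ is at least $2^{P_n}T/4$, except on an event determined by the marks and of probability at most $2^{-2^{n^{1/3}}}$. The marked inputs may take any values in $[-\infty,\infty]$.*

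*In particular, $F(\pi)\le C\kappa^6\delta^{3/4}$ whenever $\pi([T,\kappa T])\ge1-\delta$.*

*Proof.* Cut the path into stages $i=0,1,\dots$. Stage $i$ runs to its first minus and then to the $J_i$-th plus after that minus, where $J_i=\lceil\log\kappa\rceil+4+i$. Its length $n_i$ is a sum of $J_i+1$ independent geometric variables $g$, each with $\mathbb E2^{3g/4}=1/(2^{1/4}-1)<8$. For $\Sigma=\sum_i2^{-i}n_i$, independence and Jensen's inequality give

$$\mathbb E2^{3\Sigma/4}\le8^{\sum_i2^{-i}(J_i+1)}\le C\kappa^6.$$

Let $\mathcal G$ consist of the paths with $\Sigma\le\log(1/\delta)-1$ and $\sup_i n_i/(i+1)<\infty$. The second condition holds almost surely by Borel–Cantelli. Markov's inequality then gives the bound on $\mathbb P[\mathcal G^c]$.

Divide each message at depth $n$ by $2^{P_n}$. A plus step now takes an average. By (2), a minus step in stage $i$ returns at least the smaller argument minus $2^{-i}$. Mark an output of stage $i$ if at least two of its $2^{n_i}$ inputs are marked. We claim that the unmarked inputs of stage $i$ lie in $[T_i,\kappa T]$, where

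$$T_0=T,\qquad T_{i+1}=T_i-2^{-i}n_i-2^{1-J_i}\kappa T.$$

On $\mathcal G$ we have $T_i\ge T-\Sigma-T/4\ge T/4$.

To prove the claim, consider a stage with at most one marked input. At each depth, at most one message depends on that input. All other messages have modulus at most $\kappa T$. They obey a common lower bound, which starts at $T_i$ and drops by $2^{-i}$ at each minus. After the first minus, the exceptional message also has modulus at most $\kappa T$, by (1). Its shortfall below the common bound is then at most $2\kappa T$. Later minus steps do not increase this shortfall, and each plus step halves it. This proves the claim.

The inputs of stage $i$ are marked independently with probability at most $\delta_i$, where $\delta_0=\delta$ and $\delta_{i+1}=(2^{n_i}\delta_i)^2$. On $\mathcal G$,

$$\log\frac1{2^{n_i}\delta_i}=2^i\Big(\log\frac1\delta-\sum_{j\le i}2^{-j}n_j\Big)\ge2^i.$$

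A normalized message in stage $i$ is at least $T/4$ if none of its stage inputs is marked. This fails with probability at most $2^{-2^i}$. Since $n_i$ grows at most linearly, every large depth $n$ belongs to a stage $i\ge n^{1/3}$. ∎

The second proposition bounds the loss of a law that resembles an erasure channel.

**Proposition 5.** *Let $0<q\le1$, $0<\gamma\le1/100$ and $\log(2/q)\le\gamma T$. Suppose that $\pi$ gives mass $p\le2q$ to $[-3\gamma T,T)$ and mass at most $q^2$ to the complement of $[-3\gamma T,3T]$. Then*

$$F(\pi)\le p+Cq(q+\gamma)^c.$$

*Proof.* Call an input *erased* if it lies in $[-3\gamma T,T)$, and *bad* if it lies outside $[-3\gamma T,3T]$. The output of a minus is erased if either argument is, and the output of a plus is erased if both are. Consider a word of length $n$ with $P$ plus signs. If no input is bad, induction using (1) and (2) shows that the message $x$ satisfies

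$$T\,\mathbf 1\{\text{not erased}\}-2^P(3\gamma T+n)\le x,\qquad |x|\le3\cdot2^PT.\tag{7}$$

First take the word $-^i+$ with $2^iq\le1$. Its length is at most $\gamma T$. By (7), its message lies in $[T/2,6T]$ except with probability
$$(2^ip)^2+2^{i+1}q^2\le6(2^iq)^2.$$
Proposition 4 applies because $2\log(1/q^2)\le T/2$. It gives $F(\pi^{-^i+})\le C(2^iq)^{3/2}$, a bound which is trivial if $6(2^iq)^2\ge1$. By (4), whenever $t=2^jq\le1$,

$$F(\pi)\le Cq\sqrt t+2^{-j}F(\pi^{-^j}).\tag{8}$$

Taking $t>1/2$ gives $F(\pi)\le Cq$. We may therefore assume that $r=q+\gamma$ is smaller than a suitable absolute constant.

After $-^j$, take $n=\lfloor\frac1{10}\log(1/r)\rfloor$ random steps. By Lemma 2 for the erasure channel, the erasure probability is then at most $2^{-100n}\le r$, except on paths of probability $2^jp+C2^{-cn}$. Since $j,n\le\gamma T$, the subtracted term in (7) is at most $5\cdot2^n\gamma T\le T/2$.

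On the remaining paths, the message thus lies in $[T/2,3\cdot2^nT]$ except with probability $r+2^{j+n}q^2\le2^{n+1}r$. Proposition 4 bounds $F$ there by $C2^{6n}(2^nr)^{3/4}\le Cr^{3/40}$. Hence

$$F(\pi^{-^j})\le2^jp+Cr^{c_1}$$

for an absolute $c_1\in(0,1)$. Choose $j\ge0$ with $r^{c_1/2}/2<t\le r^{c_1/2}$, which is possible since $q\le r$. Substitution in (8) finishes the proof. ∎

The third proposition goes in the opposite direction. A nearly symmetric component costs as much as an erasure, even when its magnitude is large.

**Proposition 6.** *There is an absolute constant $d\ge1$ with the following property. Let $X\sim\pi$ be admissible. On the same space, let $\mathcal E$ be an event of probability $p>0$, and let $X'$ have a symmetric law given $\mathcal E$.*

*(a) If $|X'|\le A$ and $|X-X'|\le A^{-d}$ on $\mathcal E$, for some $A\ge2$, then $F(\pi)\ge p(1-p-C/A)$.*

*(b) If $X'=X$ on $\mathcal E$, then $F^*(\pi)\ge p$.*

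*Proof.* Set $X'=X$ off $\mathcal E$. Apply the recursion to both coordinates of independent copies of $(X,X')$. Attach the event $\mathcal E_1\cup\mathcal E_2$ to the output of a minus, and $\mathcal E_1\cap\mathcal E_2$ to the output of a plus. Since $\boxplus$ is odd in each argument, $X_n'$ remains symmetric given its event $\mathcal E_n$.

The probability $p_n=\Pr[\mathcal E_n]$ follows the erasure recursion, so it tends to $1$ with probability $p$. In case (b) we have $|P_{\rm e}(\pi_n)-1/2|\le1-p_n$, which proves (b).

For (a), let $g=\mathsf E[|X'|;\mathcal E]$, and define $g^s$ and $g_n$ in the same way. By symmetry and the identity $|x+y|+|x-y|=2\max\{|x|,|y|\}$,

$$g^+=\mathsf E\big[\max\{|X_1'|,|X_2'|\};\mathcal E_1\cap\mathcal E_2\big].$$

By (1),

$$g^-\le\mathsf E\big[\min\{|X_1'|,|X_2'|\};\mathcal E_1\cap\mathcal E_2\big]+2(1-p)g.$$

We obtain

$$g^-+g^+\le2g,\qquad g^+\le2pg,\qquad g^{++}\ge\tfrac32p^3g.\tag{9}$$

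The last inequality is Jensen's inequality over the four magnitudes, since a sum of four fair signs has mean modulus $3/2$.

By (9), $\sqrt{g_n}$ is a supermartingale. Call a word $s$ with $g^s>0$ *unbalanced* if $g^{s+}/g^s\notin(0.9,1.1)$. At such a word,
$$\tfrac12\big(\sqrt{g^{s-}}+\sqrt{g^{s+}}\big)\le(1-1/800)\sqrt{g^s}.$$

If $g>0$, one of the words $+^i$ with $0\le i\le4$ is unbalanced. Otherwise $g^{++}<1.21g$, which forces $p<0.94$. The ratio at $+^4$ would then be at most $2p^{16}<0.9$, a contradiction.

The first unbalanced word is reached with probability at least $1/16$ and has $g^s\ge0.9^4g$. Every five steps therefore contract $\mathbb E\sqrt{g_n}$ by an absolute factor. Hence $\mathbb E\sqrt{g_n}\le C2^{-c_0n}\sqrt g$ for an absolute $c_0>0$.

The Lipschitz property gives $\mathsf E|X_n-X_n'|\le2^n\mathsf E|X-X'|$. By Proposition 1 and $\ell(|x|)\ge1-|x|$,

$$F(\pi_n)\ge p_n-g_n-2^n\mathsf E|X-X'|.$$

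As $F\ge0$ and $p_n\le1$, we may replace $g_n$ by $\min\{g_n,1\}\le\sqrt{g_n}$. Averaging over the path gives

$$F(\pi)\ge p-C2^{-c_0n}\sqrt g-2^n\mathsf E|X-X'|.\tag{10}$$

Let $j\ge0$ be the least integer with $t=2^jp\ge1/A$, so that $t\le\max\{p,2/A\}$. After $-^j$, the event has probability at least $t(1-t)$, the quantity $g$ is at most $tA$, and the mean discrepancy is at most $tA^{-d}$. We apply (10) there, using $\sqrt{tA}\le tA$:

$$F(\pi)\ge2^{-j}F(\pi^{-^j})\ge p\big(1-t-C2^{-c_0n}A-2^nA^{-d}\big).$$

Now take $n=\lceil(2/c_0)\log A\rceil$ and $d=1+2/c_0$. ∎

*Proof of Theorem 2.* We may assume that $\epsilon$ is small. The nominal law $\mu$ has mean $a>0$ because $I(W)>0$. It is not a point mass, because $\int e^{-x}d\mu=1$.

Write $K=2^k$ and $T=Ka$. By Bernstein's inequality there is $C_1\ge1$ such that, for $K\ge L$, a sum $S$ of $K$ or $K-1$ independent samples from $\mu$ satisfies

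$$\Pr[|S-T|>\gamma T]\le\epsilon^4,\qquad\text{where }\gamma T:=C_1\sqrt{KL}\ge L.\tag{11}$$

Choose $k_0=\log L+O(1)$ so large that $K\ge L$, $\gamma\le1/100$ and $Z(W)^K\le\epsilon$ for all $k\ge k_0$. By (4),

$$F(\mu_\epsilon)=\sum_{k<k_0}2^{-k-1}F(\mu_\epsilon^{+^k-})+\sum_{k\ge k_0,\ m\ge1}2^{-k-m-1}F(\mu_\epsilon^{+^k-^m+}).\tag{12}$$

*Step 1: the first sum.* For $k<k_0$, the message is $S_1\boxplus S_2$, where each $S_j$ is a sum of $K$ inputs. Take $A=C_2L$ so large that, for every such $K$, a sum without outliers exceeds $A$ in modulus with probability at most $\epsilon$. By (1), the message exceeds $A$ in modulus with probability at most $(2K\epsilon)^2$.

If exactly one of the two sums contains outliers, the modulus of the message is bounded by that of the other sum, whose mean is $O(K)$. Separating the cases of zero, one and two contaminated sums, Theorem 1 gives

$$F(\mu_\epsilon^{+^k-})\le h(\mu^{+^k-})+CK^2\epsilon+(K\epsilon)^2\ell(-A)+CK\epsilon\sqrt L.$$

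The weighted sum of the first terms is at most $h(\mu)=1-I(W)$. The other terms contribute $O(\epsilon L)$.

For the lower bound, reveal to the receiver whether any of the $2K$ inputs is an outlier. This shows that $I(W_\epsilon^{+^k-})\le I(W^{+^k-})+2K\epsilon$. Moreover $1-I(W^{+^{k_0}})\le Z(W)^{2^{k_0}}\le\epsilon$. By Proposition 1 and the conservation of $I$,

$$\sum_{k<k_0}2^{-k-1}F^*(\mu_\epsilon^{+^k-})\ge1-I(W)-(k_0+1)\epsilon.\tag{13}$$

Since $F\ge F^*$, the first sum in (12) equals $1-I(W)+O(\epsilon L)$.

*Step 2: an upper bound on each remaining term.* The terms with $k+m+1>L$ have total weight at most $\sum_{n>L}n2^{-n}=O(\epsilon L)$. For the others, put

$$M=2^m,\qquad q=2KM\epsilon\le1,\qquad \rho=q+\frac1M+\frac LK,\qquad \pi=\mu_\epsilon^{+^k-^m+}.$$

The message $X\sim\pi$ is the sum of two *halves*. Each half is the $\boxplus$ of $M\ge2$ sums of $K$ inputs.

Except with probability $q^2/2+2M\epsilon^4\le q^2$, there is at most one outlier, and the nominal part of each sum is within $\gamma T$ of $T$. On this event, (1) and (2) give the following bounds.

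- Each half has modulus at most $(1+\gamma)T$.
- A half without an outlier is at least $(1-2\gamma)T$.
- A half containing an outlier larger than $-T/2$ is at least $(\frac12-2\gamma)T$.

Hence $X\in[-3\gamma T,3T]$, and $X\ge T$ unless there is an outlier with value at most $-T/2$. Since $\log(2/q)\le L\le\gamma T$, Proposition 5 yields

$$F(\pi)\le q\,\nu\big((-\infty,-T/2]\big)+Cq\rho^c.\tag{14}$$

*Step 3: a lower bound on each remaining term.* Let $\mathcal O$ be the event that there is exactly one outlier and that its value is at most $-4T$. Then

$$q(1-q)\,\nu\big((-\infty,-4T]\big)\le\Pr[\mathcal O]\le q.$$

Given $\mathcal O$, we can write

$$X=(S'\boxplus H')+(S''\boxplus H'').\tag{15}$$

Here $S'$ is the contaminated sum, $S''$ is a nominal sum, and each of $H',H''$ is the $\boxplus$ of $M-1$ nominal sums. The four variables are independent, and $H',H''$ have the same law.

Put $A=4T$ and $w=\ln(2A^d)$. Let $\mathcal E\subseteq\mathcal O$ be the event that

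$$\max\{|H'|,|H''|\}\le2T\qquad\text{and}\qquad\min\{-S',S''\}\ge\max\{|H'|,|H''|\}+w.$$

This event is invariant under the exchange of $H'$ and $H''$. Hence $X'=H''-H'$ is symmetric given $\mathcal E$. On $\mathcal E$ we have $|X'|\le A$, and (2) gives $|X-X'|\le2e^{-w}=A^{-d}$.

We now estimate $\Pr[\mathcal E\mid\mathcal O]$. Except with conditional probability $2M\epsilon^4\le q$, all nominal sums lie in $[0.99T,1.01T]$, and $-S'\ge2.99T\ge1.01T+w$. In that case $\mathcal E$ can fail only if $S''<\min_jS_j+w$, where $S_1,\dots,S_{M-1}$ are the sums forming $H'$ or those forming $H''$. For either family, exchangeability and the Berry–Esseen theorem give

$$\Pr\big[S''<\min_jS_j+w\big]\le\frac1M+\sup_t\Pr[t\le S''<t+w]\le\frac1M+\frac{Cw}{\sqrt K}.$$

Since $w=O(\log K)$, we get $\Pr[\mathcal E\mid\mathcal O]\ge1-C\rho^{1/4}$. Proposition 6(a) yields

$$F(\pi)\ge q\,\nu\big((-\infty,-4T]\big)-Cq\rho^{1/4}.\tag{16}$$

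*Step 4: summation.* The weight of the term $(k,m)$ in (12), multiplied by $q$, is exactly $\epsilon$. Each of the three parts of $\rho$ is geometric in one index, while the other index takes at most $L$ values. Hence $\sum_{k,m}\rho^c=O(L)$ for each fixed $c>0$.

For a fixed $b>0$, count the pairs with $k\ge k_0$, $m\ge1$, $k+m+1\le L$ and $b2^k\le-x$. Uniformly in $x$, their number is

$$\int_{\log L}^{\log\langle x\rangle}(L-t)\,dt+O(L)=\psi_\epsilon(x)+O(L).$$

Use $b=a/2$ with (14) and $b=4a$ with (16), and integrate against $\nu$. The second sum in (12) equals $\epsilon\int\psi_\epsilon\,d\nu+O(\epsilon L)$, which proves (5). ∎

### C. Proof of Theorem 3

The lower bound on $C_{\rm op}$ follows from Proposition 2 and Theorem 2. For the upper bound we use $C_{\rm op}\le1-F^*(\mu_\epsilon)$. In view of (13) and Step 4, it suffices to prove (16) with $F^*$ in place of $F$. We may assume that $M\ge4$, since otherwise (16) is trivial for large $C$.

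We will show that, given $\mathcal O$, the law of $X$ is within $C\sqrt\rho$ in total variation of a symmetric law. The minimum of this conditional law and its reflection is then a symmetric measure of mass at least $1-2C\sqrt\rho$. Proposition 6(b) then gives the required bound.

A nominal sum is now Gaussian with mean $T$ and variance $2T$. Denote its density by $f$. In (15), condition every nominal sum to lie in $(0,2T)$, and condition $S'$ to lie below $-2T$. This preserves independence and, by (11), costs at most $q$ in total variation.

The decreasing function $\varphi(x)=-\ln\tanh(x/2)$ turns $\boxplus$ on $(0,\infty)$ into addition. For one half, let $Q_j=\varphi(S_j)$ for $1\le j\le M-1$. The density of $Q_j$ at $\varphi(x)$ is proportional to $f(x)\sinh x$. This function increases on $(0,2T)$, since its logarithmic derivative is $\coth x-(x-T)/(2T)>0$. Thus $Q_j$ has a decreasing density on $(\varphi(2T),\infty)$.

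Let $Q_{(1)}\ge Q_{(2)}$ be the two largest values. Given all but the largest, $Q_{(1)}$ has a decreasing density on $(Q_{(2)},\infty)$. Shifting such a density by $y\ge0$ changes it, in total variation, by the mass of its initial interval of length $y$. For any independent $Q\ge0$, it follows that

$$d_{\rm TV}\Big(Q+\sum_jQ_j,\ \sum_jQ_j\Big)\le\Pr[Q_{(1)}-Q_{(2)}\le Q]\le\Pr[Q>Q_{(2)}]+\Pr[Q_{(1)}\le2Q_{(2)}].$$

For $Q=\varphi(S'')$, the first term on the right is $2/M$. For $Q=\varphi(-S')$, it is zero.

Since $\varphi(x+1)\le\varphi(x)/e$, the second event requires the two smallest $S_j$ to differ by at most $1$. For the unconditioned Gaussians, the probability that they differ by more than $1$ is

$$(M-1)\int f(x)\Pr[S_1>x+1]^{M-2}dx=\mathsf E\frac{f(S_{\min}-1)}{f(S_{\min})}\ge1-\frac{2\,\mathsf E[T-S_{\min}]+1}{4T}.$$

As $\mathsf E[T-S_{\min}]\le2\sqrt{T\ln M}$, the second term is at most $q+C\sqrt{L/K}$.

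The two independent halves in (15) are therefore within $C\sqrt\rho$ in total variation of $-H'$ and $H''$, respectively. The law of $H''-H'$ is symmetric, which completes the proof. ∎

### D. Proof of Theorem 4

We may assume that $\epsilon$ is small. Take uniform frozen bits, and let $n=\lfloor L/10\rfloor$. By Lemma 2, a fraction at least $I(W)-C\epsilon^c$ of the words $s$ of length $n$ satisfy $Z(W^s)\le2^{-100n}$.

For such a word, the unaltered message $X$ has $\mathsf Ee^{-X/2}=Z(W^s)$. Hence $\Pr[X<2L]\le e^LZ(W^s)\le\epsilon$. By admissibility, there is also a $C_3$ with $\Pr[|X|>C_32^nL]\le2^n\epsilon$.

Mark a message at depth $n$ if one of its $2^n$ positions is selected, or if its unaltered value lies outside $[2L,C_32^nL]$. These marks are independent, do not depend on the adversary, and have probability at most $\delta=3\cdot2^n\epsilon$.

Apply Proposition 4 with these messages as inputs. The exceptional continuations of $s$ have probability at most $C2^{6n}(2^n\epsilon)^{3/4}\le C\epsilon^{3/40}$. By Fatou's lemma, as the depth grows, a fraction at least $I(W)-C\epsilon^c-o(1)$ of the indices have a positive message outside an event of probability $o(1/N)$, uniformly over these indices.

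Choose the information set among them. The union of their exceptional events does not depend on the adversary and has vanishing probability. By averaging, the same holds for some fixed frozen vector. ∎

## V. Final Remarks

### A. Clipping and list decoding

Suppose that the nominal LLRs are bounded and the receiver may clip its inputs at that bound. Then $F\le h$ shows that the loss is $O(\epsilon)$. By Theorem 2, an unmodified decoder comes within a factor of order $\log^2(1/\epsilon)$ of this guarantee.

List decoding is suggested in [1] as a way to improve finite-length performance under mismatch. In Examples 1 and 2 with large $A$, there are polar codes which SC decodes reliably while mismatched ML decoding fails with probability tending to one. A list large enough to implement ML decoding is therefore harmful on these channels.

### B. What is not covered

Theorem 2 excludes nominal channels with infinite LLRs, such as the erasure channel. For a non-Gaussian nominal channel, its converse concerns $C_{\rm P}$. It is operational for a decoder that treats final LLRs of modulus below a fixed positive threshold as ties, since $X_n\to0$ in probability when $D_\infty=0$. We have not proved it for the exact decoder in that case. We also do not know whether the loss $\epsilon^c$ in Theorem 4 can be reduced to the order $\epsilon\log^2(1/\epsilon)$.

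## Appendix

Here we prove Lemmas 1 and 2 and Propositions 2 and 3.

*Proof of Lemma 1.* Let $m_i$ count the minus signs preceded by exactly $i$ plus signs, and put $\Sigma=\sum_{i\ge0}2^{-i}m_i$. Induction gives
$$\log(1/z_n)\ge2^{P_n}\big(\log(1/z_0)-\Sigma\big).$$
The $m_i$ are independent and $\mathbb E2^{m_i/2}<2$, so $\mathbb E2^{\Sigma/2}\le4$ by Jensen's inequality. Thus $\mathbb P[\Sigma>\log(1/z_0)-1]\le6\sqrt{z_0}$.

For the second claim, restart the process at the first time that $z_n\le\eta$. Use $P_n/n\to1/2$ and let $\eta\to0$. ∎

*Proof of Lemma 2.* Mondelli, Hassani and Urbanke [14, Thms. 1, 2 and Eq. (34)] prove that
$$\mathbb P[Z(W_n)\le2^{-n}]\ge I(W)-C2^{-n/4.714}$$
for every symmetric channel, with an absolute constant $C$. Symmetrizing a channel changes neither $I(W)$ nor the process $Z(W_n)$, so this holds for every channel. Apply it at depth $\lfloor n/2\rfloor$, and apply Lemma 1 to the remaining steps. Except with probability $C2^{-cn}$, these steps include at least $n/8$ plus signs. Finally, $2^{n/8}\ge100n$ for large $n$. ∎

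*Proof of Proposition 2.* Let $\mathcal H$ be the event that, for each $\beta<1/2$, eventually $\Pr[X_n\le0]\le2^{-2^{\beta n}}$. Put $\Gamma(\pi)=\mathbb P[\mathcal H^c]$. By the union bound, it suffices to show that $\mathcal H$ holds almost surely on $\{D_\infty=1\}$.

As is done for the min-sum decoder in [13], we use a Chernoff parameter with a free exponent. For $0<\theta\le1$, the quantity $\mathsf Ee^{-\theta X_n}$ is squared at a plus and, by (1), at most doubled at a minus. Lemma 1 gives

$$\Gamma(\pi)\le6\sqrt{\mathsf Ee^{-\theta X}}.\tag{17}$$

We will deduce that

$$\Gamma(\pi)\le4\sqrt{\mathsf Ee^{-\theta X_+}}+400\big(\theta h(\pi)\big)^{3/8}.\tag{18}$$

This suffices. Indeed, apply (18) to $\pi_n$, and let $n\to\infty$ and then $\theta\to0$. By Proposition 1, $\Gamma(\pi_n)\to0$ almost surely on $\{D_\infty=1\}$. By Lévy's zero-one law, $\Gamma(\pi_n)\to\mathbf 1_{\mathcal H^c}$.

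To prove (18), put
$$\theta_n=(3/4)^{P_n}\theta,\qquad y_n=\mathsf Ee^{-\theta_n(X_n)_+},\qquad b_n=\big(\theta_nh(\pi_n)\big)^{3/8}.$$
At a minus, $y_{n+1}\le2y_n$. At a plus, use
$$e^{-\theta(x+x')_+}\le e^{-\theta x_+}e^{-\theta x'_+}+\theta(x_-+x'_-),$$
together with $x_-\le\ell(x)$ and Jensen's inequality. This gives $y_{n+1}\le\big(y_n^2+2\theta_nh(\pi_n)\big)^{3/4}$. Hence, as long as $y_n\le1/16$,

$$\mathbb E_n\sqrt{y_{n+1}}\le0.96\sqrt{y_n}+b_n.$$

Hölder's inequality and the martingale property of $h$ give

$$\mathbb E_nb_{n+1}\le\Big(\frac{1+(3/4)^{3/5}}2\Big)^{5/8}b_n\le0.95\,b_n.$$

Thus $\Phi_n=\sqrt{y_n}+100b_n$ satisfies $\mathbb E_n\Phi_{n+1}\le0.96\Phi_n$ before the first time $\tau$ at which $y_n>1/16$. Consequently $\mathbb P[\tau<\infty]\le4\Phi_0$ and $\mathbb E[\sqrt{y_n};\tau>n]\to0$.

It remains to control the negative tail. Fix a large $n$, and for $j\le n$ let
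$$\zeta_j=\mathsf E(1+e^{-X_j})^{1/n^2}-1.$$
By (3), the product of the factors $(1+e^{-x})^{1/n^2}$ is the same for the two outputs of a transform as for its two arguments. All factors are at least $1$, so $\mathbb E_j\zeta_{j+1}\le\zeta_j+\zeta_j^2/2$.

Admissibility gives $\zeta_0=O(n^{-2})$, with a constant depending on $\pi$. Stop the process when it exceeds $1/n$. Up to time $n$ its mean grows by at most the factor $(1+\frac1{2n})^n<2$. Hence $\mathbb P[\zeta_n>1/n]\to0$.

With probability tending to one we also have $\theta_n\le n^{-2}$, and then $\mathsf Ee^{-\theta_nX_n}\le y_n+\zeta_n$. By (17),
$$\Gamma(\pi)=\mathbb E\Gamma(\pi_n)\le4\Phi_0+o(1),$$
which proves (18). ∎

*Proof of Proposition 3.* Write codewords as vectors in $\{\pm1\}^N$. The decoder maximizes their inner product with the vector of LLRs. Fix $t$ with $2\mathsf E|\xi|/\mathsf E|\omega|<t<1/2$, and consider a code with more than $2^{Nh_2(t)}$ distinct words. By the Sauer–Shelah lemma [16], the code takes every sign pattern on some set $J$ of at least $tN$ positions.

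Let $v$ be the transmitted word. Choose a codeword $v'$, as a function of $(\omega_j)_{j\in J}$ only, with $v_j'\omega_j=|\omega_j|$ on $J$. Then

$$\sum_j(v_j'-v_j)\Lambda(Y_j)\ge\sum_{j\in J}|\omega_j|+\sum_{j\notin J}v_j'\omega_j-\sum_jv_j\omega_j-2\sum_j|\xi_j|.$$

The two middle sums have mean zero and variance $O(N)$. With probability tending to one, the right side is therefore at least $N\big(t\,\mathsf E|\omega|-2\mathsf E|\xi|-o(1)\big)>0$, and the decoder errs. Now let $t$ decrease to $2\mathsf E|\xi|/\mathsf E|\omega|$. ∎
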